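# Sharp bandwidth and dimension conditions for testing functional white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Jiang, Qiao and Yang (2026) test whether a $p$-dimensional functional time series of length $n$ is white noise. Their statistic is the supremum of the sample cross-autocovariances, calibrated by a kernel multiplier bootstrap. Their size guarantee allows $\log p\ll n^{\iota}$ for an unspecified $\iota$, which is at most $2/21$ in their proof. We determine the exact exponent. Consider fully observed, sub-Gaussian, geometrically $\alpha$-mixing and fourth-order stationary curves with nondegenerate variances. Take a fixed number of lags, a level below $1/2$, a kernel of exact order $q\in[1,2]$ and a bandwidth of order $n^\rho$. Then the size tends to the nominal level when $\iota<\min\{1/5,\,q\rho/2,\,(1-\rho)/2\}$, and it can tend to zero when $\iota$ exceeds this minimum. Under weak stationarity alone we prove validity for $\iota<\min\{q\rho/2,(1-\rho)/4\}$, which is sharp for $\rho\le1/(2q+1)$. Under stronger growth restrictions we also allow diverging lags and vanishing variances. Finally, for a class of linear smoothers with independent designs and measurement errors, we show that a bounded number of observations per curve suffices for correct size.

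***Keywords:*** Bandwidth; Discretely observed functional time series; Gaussian approximation; High-dimensional functional white noise; Multiplier bootstrap; Strong mixing

## 1 Introduction

Panels of yield curves, mortality curves and intraday returns are time series whose observations consist of $p$ functions, with $p$ often comparable to or larger than the sample size $n$. A test for serial correlation is needed both before a model is fitted and afterwards, for its residuals.

Chang, Jiang, Qiao and Yang (2026), henceforth CJQY, proposed such a test. It extends the maximum cross-correlation test of Chang, Yao and Zhou (2017) to curves, and its critical value comes from a Gaussian version of the dependent wild bootstrap (Shao, 2010). Their main theorem gives asymptotically correct size for a fixed number of lags and a bandwidth $b\asymp n^\rho$, with $\rho$ in a subinterval of $(0,1/3)$. It requires $\log p\ll n^\iota$ for some unspecified $\iota>0$. The proof uses the Gaussian approximation of Chang, Chen and Wu (2024), which already needs $\log p\ll n^{2/21}$.

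Gaussian approximation has since advanced. Chernozhukov, Chetverikov, Kato and Koike (2026) obtained optimal rates for independent vectors with arbitrary covariance. Jirak, Peer and Wu (2026) did so for stationary causal processes under physical dependence conditions. These theorems do not settle the size of the test. Their dependence assumptions do not follow from $\alpha$-mixing. Moreover, a Gaussian limit for the statistic does not show that the bootstrap reproduces it, and we will see that the bootstrap is the binding constraint for many bandwidths.

We leave the test unchanged and make three contributions.

First, we give explicit conditions for correct size at every $\rho\in(0,1)$. For fully observed, fourth-order stationary series and a kernel of order $q$, they allow every exponent below
$$
\iota^*=\min\Big\{\frac15,\ \frac{q\rho}2,\ \frac{1-\rho}2\Big\}.\tag{1}
$$
Under the weak stationarity assumed by CJQY, every exponent below $1/5$ is still reached with $q=2$ and $\rho=1/5$.

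Second, we show that none of the three terms in (1) can be improved. They are caused, respectively, by rare bursts of large values, by the bias of the kernel, and by the random scale of the multipliers.

Third, we relax the other assumptions. The number of lags may diverge. The uniform lower bound on variances, which excludes Brownian motion, may be dropped for exponents below $1/7$ with a suitable kernel and bandwidth. For suitable smoothers, discretely observed curves need not be estimated consistently.

The proofs condition on the multipliers instead of estimating the long-run covariance entrywise. Two independent bootstrap copies then recover the conditional law, a device due to Hoeffding (1952); see also Bücher and Kojadinovic (2019). This requires a Gaussian comparison for nonstationary mixing sums, which we prove by the Lindeberg method with a smooth maximum (cf. Chatterjee, 2005; Chernozhukov, Chetverikov and Kato, 2017). We absorb the cubic term by changing the Gaussian variance slightly. That step uses the self-concordance property of the smooth maximum (cf. Bach, 2010) and a partition into blocks of bounded variance, as in Hafouta (2021). Chernozhukov et al. (2026) and Jirak et al. (2026) also absorb Taylor errors into a signed term, using entropy corrections.

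Section 2 describes the test and states the theorems. Section 3 treats discrete observations, and Section 4 lists what remains open. The proofs are in the supplementary material.

*Notation.* We write $[m]=\{1,\dots,m\}$, and $a_n\ll b_n$ for $a_n=o(b_n)$. For vectors and tensors, $|\cdot|_\infty$ and $|\cdot|_1$ are entrywise norms and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. For $k=1,2$, let $\|Y\|_{\psi_k}=\inf\{x>0:\mathbb E\exp(|Y/x|^k)\le2\}$. The positive constants $c,C$ depend only on the constants in the conditions. Except in Proposition A1 and its proof, $\lambda=\log(np)$.

## 2 The supremum test for functional white noise in high dimensions

### 2.1 Methodology

Let $\varepsilon_t=(\varepsilon_{t,1},\dots,\varepsilon_{t,p})$ be a centered, weakly stationary sequence of curves on $[0,1]$, whose law may depend on $n$. The hypothesis $H_0$ states that all its cross-autocovariances at nonzero lags vanish. The data are curves $\hat\varepsilon_1,\dots,\hat\varepsilon_n$, which equal the $\varepsilon_t$ in the fully observed case.

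Given a maximal lag $L$, put $N=n-L$. For $r=(\ell,j,k,u,v)\in[L]\times[p]^2\times[0,1]^2$ define
$$
\eta_t(r)=\{\hat\varepsilon_{t,j}(u)-\bar{\hat\varepsilon}_j(u)\}\{\hat\varepsilon_{t+\ell,k}(v)-\bar{\hat\varepsilon}_k(v)\},
$$
where bars denote sample means. For a kernel $\mathcal W$ and a bandwidth $b$, let $\mathbf W=(\mathcal W\{(s-t)/b\})_{s,t\in[N]}$. Draw $\xi\sim\mathcal N(0,\mathbf W)$ independently of all curves, and set $w_t=\xi_t-\bar\xi$. The statistic of CJQY and its bootstrap version are
$$
T_n=\sup_r\bigg|\frac{\sqrt n}{n-\ell}\sum_{t=1}^{n-\ell}\eta_t(r)\bigg|,\qquad
T_n^*=\sup_r\bigg|\frac1{\sqrt N}\sum_{t=1}^Nw_t\eta_t(r)\bigg|.
$$
CJQY center $\eta_t$ rather than $\xi_t$, which gives the same sum. Let $\mathbb P^*$ denote probability given the curves. At level $\alpha\in(0,1)$, the test rejects when $T_n$ exceeds
$$
\widehat{\rm cv}_\alpha=\inf\{x>0:\mathbb P^*(T_n^*>x)\le\alpha\}.
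$$

### 2.2 Theoretical properties

Define $\Sigma(r)=\mathbb E\{\varepsilon_{t,j}(u)\varepsilon_{t+\ell,k}(v)\}$ and
$$
X_t(r)=\varepsilon_{t,j}(u)\varepsilon_{t+\ell,k}(v)-\Sigma(r),\qquad S(r)=N^{-1/2}\sum_{t=1}^NX_t(r).
$$
Let $Z(r)$ be the continuous centered Gaussian process with the covariance of $S(r)$, and put $T_n^{\rm G}=\sup_r|Z(r)|$. The constants in the following conditions do not depend on $n$.

**Condition C1.** The $\alpha$-mixing coefficients of $\{\varepsilon_t\}$ satisfy $\alpha(m)\le C_1e^{-C_2m}$.

**Condition C2.** $\inf_r{\rm Var}\,S(r)\ge C_3>0$.

**Condition C2′.** $\sup_r{\rm Var}\,S(r)\ge C_3>0$.

**Condition C3.** The curves are separable. For some $\kappa\in(0,1]$ and $\gamma\ge0$, and all $t,j,u,v$,
$$
\|\varepsilon_{t,j}(u)\|_{\psi_2}\le C_4,\qquad\|\varepsilon_{t,j}(u)-\varepsilon_{t,j}(v)\|_{\psi_2}\le C_4(np)^\gamma|u-v|^\kappa.
$$

**Condition C4.** The kernel $\mathcal W:\mathbb R\to[-1,1]$ is symmetric and $\mathbf W$ is positive semi-definite. For some $\vartheta>1$ and $q\in[1,2]$, $|\mathcal W(x)|\le C_5|x|^{-\vartheta}$ and $1-\mathcal W(x)\le C_5|x|^q$.

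We say that $\mathcal W$ has *exact order* $q$ if also $1-\mathcal W(x)\ge c|x|^q$ near zero. The Bartlett kernel has exact order 1. The Parzen and quadratic spectral kernels have exact order 2. *Fourth-order stationarity* means that joint moments of order at most four are invariant under time shifts.

Let $\tilde T_n$ and $\tilde T_n^*$ be the statistics computed from $\varepsilon_t$ instead of $\hat\varepsilon_t$. The effect of contamination is measured by $\Delta_n=|T_n-\tilde T_n|+|T_n^*-\tilde T_n^*|$.

**Theorem 1.** *Assume Conditions C1, C3 and C4, and one of the following.*

*(i) Condition C2 holds, $\Delta_n=o_{\rm p}(\lambda^{-1/2})$, and*
$$
L^3\lambda^5(\log n)^{10}\ll n,\qquad\lambda^2\ll b^q,\qquad b\lambda^4\ll n.\tag{2}
$$
*Under fourth-order stationarity, the last requirement may be replaced by $b\lambda^2\ll n$.*

*(ii) Condition C2′ holds, $\Delta_n=o_{\rm p}(\lambda^{-1})$, and*
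$$
L^3\lambda^7(\log n)^{10}\ll n,\qquad\lambda^3\ll b^q,\qquad b\lambda^{11/2}\ll n.
$$

*Then $\sup_x|\mathbb P^*(T_n^*\le x)-\mathbb P(T_n^{\rm G}\le x)|=o_{\rm p}(1)$. Under $H_0$, moreover, $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to\alpha$.*

**Remark 1.** Theorem 1(i) contains the main theorem of CJQY. They assume C1, and C3 with $\gamma=0$. Their differentiable kernels satisfy C4 with $q=1$. For fixed $L$, their variance condition is equivalent to C2 for large $n$, because sample centering and edge terms change the standard deviations by $O(n^{-1/2})$. Their contamination condition gives $\Delta_n=O_{\rm p}(n^{-c}\lambda^C)$, which is $o_{\rm p}(\lambda^{-1/2})$ for small $\iota$. We need no lower bound on $p$.

Now let $L$ be fixed, $\Delta_n=0$, $b\asymp n^\rho$ and $\log p\lesssim n^\iota$ with $\iota>0$. Part (i) applies when $\iota<\iota^*$ under fourth-order stationarity, and when $\iota<\min\{q\rho/2,(1-\rho)/4\}$ in general. Part (ii) applies to all $\iota<1/7$ when $q=2$ and $\rho=3/14$. The next theorem shows that $\iota^*$ is the exact threshold.

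**Theorem 2.** *Let $L$ be fixed, $\alpha\in(0,1/2)$, $b\asymp n^\rho$ with $\rho\in(0,1)$, and $p=\lceil\exp(n^\iota)\rceil$. Let $\mathcal W$ satisfy C4 with exact order $q$. In each case below there are fully observed, strictly stationary white noises that satisfy C1, C2 and C3 with $\gamma=0$ and have the stated property.*

*(i) If $\iota>\iota^*$, then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to0$.*

*(ii) If $q\rho<\min\{\iota,1/4\}$, then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to1$.*

**Remark 2.** The largest threshold, $\iota^*=1/5$, is attained for $\rho\in[1/5,3/5]$ by the Parzen and quadratic spectral kernels. The Bartlett kernel attains it for $\rho\in[2/5,3/5]$. Under weak stationarity alone, Theorems 1 and 2 match whenever $\rho\le1/(2q+1)$. This range includes the bandwidth order $n^{1/(2q+1)}$ of Andrews (1991).

The power theorem of CJQY involves an unspecified large constant. It extends to the new range with an explicit one.

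**Theorem 3.** *Let the assumptions of Theorem 1 hold with $\gamma=0$ and $Lp\to\infty$. Put $\sigma^2=\sup_r{\rm Var}\,S(r)$. If*
$$
\sup_r|\Sigma(r)|\ge(1+\epsilon)\sigma\{2\log(Lp^2)/n\}^{1/2}
$$
*for a fixed $\epsilon>0$, then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to1$.*

## 3 Application to discretely observed functional time series

Suppose that curve $(t,j)$ is observed with error at points $U_{t,j}=(U_{t,j,1},\dots,U_{t,j,M})$ and is reconstructed by a linear smoother:
$$
\hat\varepsilon_{t,j}(u)=\sum_{k=1}^M\omega_k(u;U_{t,j})\{\varepsilon_{t,j}(U_{t,j,k})+\varsigma_{t,j,k}\}.
$$
CJQY use the local linear smoother and treat its error as contamination. Their verification requires $M\gtrsim n^a$ with $a>1+1/(2\kappa)\ge3/2$. We instead apply Theorem 1 directly to the smoothed series, which Condition C3 permits through the exponent $\gamma$.

**Condition D1.** The designs $(U_{t,j})_{j\in[p]}$ are i.i.d. over $t$. The errors $\varsigma_{t,j,k}$ are i.i.d. and centered, with $\psi_2$-norm at most $C$. The curves, the designs and the errors form three independent families.

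**Condition D2.** For every design and all $u,v$,
$$
\sum_k\omega_k(u)=1,\qquad\sum_k|\omega_k(u)|\le C,\qquad\sum_k|\omega_k(u)-\omega_k(v)|\le(np)^C|u-v|.
$$

For example, Nadaraya–Watson weights with a Gaussian kernel and bandwidth $h\ge1/n$ satisfy D2, since $\sum_k|\omega_k'|\le h^{-2}$.

**Proposition 1.** *Assume C1, C3, C4, D1, D2 and the growth conditions of Theorem 1(i). Suppose that either*

*(a) $M$ is bounded and ${\rm Var}(\varsigma_{t,j,k})\ge c$; or*

*(b) C2 holds and $\sup_{j,u}\mathbb E\{\hat\varepsilon_{t,j}(u)-\varepsilon_{t,j}(u)\}^2\to0$, at any rate.*

*Then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to\alpha$ under $H_0$.*

Proposition 1 concerns size only. The power depends on the autocovariances of the smoothed curves.

## 4 Discussion

The threshold (1) identifies the exponent but not the behaviour at $\iota=\iota^*$. Without fourth-order stationarity, a gap between $(1-\rho)/4$ and $\iota^*$ remains when $\rho>1/(2q+1)$. We do not claim that the dependence on $L$ or the exponents in Theorem 1(ii) are optimal. All results concern deterministic bandwidths.

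---

# Supplementary material

In Sections A–C, $n$ is large, $L\le n^{1/3}$, $\lambda\le n^{1/4}$ and $1\le b\le n$. These restrictions hold wherever the auxiliary results are used.

## A Proofs of Theorems 1–3

### A.1 Preliminaries

For random vectors $Y,Y'$ define
$$
\mathfrak d(Y,Y')=\sup_{x\in\mathbb R}\big|\mathbb E(|Y|_\infty\vee x)-\mathbb E(|Y'|_\infty\vee x)\big|.
$$
This distance satisfies the triangle inequality, and it is at most $\mathbb E|Y-Y'|_\infty$ under any coupling. For $\epsilon>0$, the function $1+\{y\vee x-y\vee(x+\epsilon)\}/\epsilon$ lies between the indicators of $y>x+\epsilon$ and of $y>x$. Hence
$$
\mathbb P(|Y|_\infty>x+\epsilon)\le\mathbb P(|Y'|_\infty>x)+2\mathfrak d(Y,Y')/\epsilon.\tag{S.1}
$$
The following comparison, proved in Section D, needs no stationarity.

**Proposition A1.** *Let $X_1,\dots,X_n$ be any centered vectors in $\mathbb R^d$ that satisfy the mixing bound in C1, with $\|X_{t,j}\|_{\psi_1}\le B$. Let $S=n^{-1/2}\sum_tX_t$, $Z\sim\mathcal N(0,{\rm Cov}\,S)$ and $\lambda\ge\log(nd)$. For $n\ge n_0$,*
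$$
\mathfrak d(S,Z)\le CB\{(\log n)^2(\lambda^3/n)^{1/4}+(\log n)^3\lambda^2/\sqrt n\},
$$
*where $C$ and $n_0$ depend only on $C_1,C_2$.*

Return to the lagged products. Uniformly in the lags,
$$
|{\rm Cov}\{X_s(r),X_t(r')\}|\le Ce^{-c|t-s|}.\tag{S.2}
$$
To see this, let $s<t$ and let $\ell$ be the lag in $r$. We use Davydov's inequality $|{\rm Cov}(U,V)|\le C\alpha^{1/2}\|U\|_4\|V\|_4$, where $\alpha$ is the mixing coefficient between $U$ and $V$. If $\ell\le(t-s)/2$, it applies directly. Otherwise write the covariance as $\mathbb E\{\varepsilon_{s,j}(u)\cdot\varepsilon_{s+\ell,k}(v)X_t(r')\}$. The first factor is centered and precedes the others by at least $(t-s)/2$, so the inequality applies again.

Restrict $u,v$ to a regular grid of mesh $\asymp(np)^{-(4\gamma+6)/\kappa}$. From now on $X_t$, $S$ and $Z$ denote the resulting vectors. Their dimension $d$ satisfies $\log(nd)\le C\lambda$. Let $\{G_t\}$ be a centered Gaussian sequence with the covariances of $\{X_t\}$, independent of the multipliers. For $a\in\mathbb R^N$ put
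$$
S^a=N^{-1/2}\sum_ta_tX_t,\qquad Z^a=N^{-1/2}\sum_ta_tG_t.
$$
Group the summands into blocks of length $L$. The block sums divided by $\sqrt L$ have $\psi_1$-norms at most $C\sqrt L|a|_\infty$, and their mixing coefficient at distance $m\ge2$ is at most $\alpha(m-1)$. Let $w'$ be an independent copy of $w$. Since $|w|_\infty=O_{\rm p}(\sqrt{\log n})$, Proposition A1 gives
$$
\mathfrak d(S,Z)+\mathfrak d(S^w,Z^w)+\mathfrak d\{(S^w,S^{w'}),(Z^w,Z^{w'})\}=O_{\rm p}(\tau_n),\tag{S.3}
$$
where
$$
\tau_n=(\log n)^{5/2}(L^3\lambda^3/n)^{1/4}+(\log n)^{7/2}L\lambda^2/\sqrt n.
$$
Distances involving $w,w'$ are always computed conditionally on $w,w'$. The bound (S.3) also holds for any deterministic subset of the coordinates.

Extend weight vectors by zero outside $[N]$, and set
$$
c_k(a,a')=N^{-1}\sum_ta_ta'_{t+k},\qquad D_k(a)=N^{-1}\sum_t(a_{t+k}-a_t)^2,\qquad\hat s^2=c_0(w,w).
$$
Condition C4 gives $\|\mathbf W\|_{\rm op}\le Cb$, ${\rm tr}\,\mathbf W^2\asymp nb$ and $\mathbb E\bar\xi^2\le Cb/n$. It also gives $\mathbb E(\xi_{t+k}-\xi_t)^2\le Ck^2b^{-q}$. Consequently,
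$$
c_k(a,a)=c_0(a,a)-\tfrac12D_k(a),\qquad\mathbb ED_k(w)\le Ck^2(b^{-q}+n^{-1}),\qquad\hat s^2=1+O_{\rm p}(\sqrt{b/n}).\tag{S.4}
$$

### A.2 Approximation results for the uncontaminated series

The next two lemmas assume C1, C3 and C4. They are proved in Section C.

**Lemma A1.** *The differences $\tilde T_n^*-|S^w|_\infty$ and $T_n^{\rm G}-|Z|_\infty$ are $O_{\rm p}\{L\lambda(\log n/n)^{1/2}\}$. Under $H_0$, so is $\tilde T_n-|S|_\infty$.*

**Lemma A2.** *Let $Z'$ be an independent copy of $Z$. Both $\mathfrak d(Z^w,Z)$ and $\mathfrak d\{(Z^w,Z^{w'}),(Z,Z')\}$ are*

*(i) $O_{\rm p}[\sqrt\lambda\{b^{-q/2}+(b\lambda/n)^{1/3}\}]$ if $b\lambda\le n$;*

*(ii) $O_{\rm p}[\sqrt\lambda\{b^{-q/2}+(b/n)^{1/2}+n^{-1/4}\}]$ under fourth-order stationarity.*

### A.3 Proof of Theorem 1

Put $\chi_n=\lambda^{-1/2}$ in case (i) and $\chi_n=\lambda^{-1}$ in case (ii). By the growth conditions, $\tau_n$ and the applicable rates in Lemmas A1 and A2 are $o(\chi_n)$.

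Let $F$ be the distribution function of $|Z|_\infty$. It is continuous, because some grid coordinate has variance at least $C_3/2$. We first show that
$$
\sup_x\{F(x+\epsilon_n)-F(x)\}\to0\quad\text{whenever }0<\epsilon_n=o(\chi_n).\tag{S.5}
$$
If all standard deviations are at least $\underline\sigma$, Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) bounds this supremum by $C\epsilon_n\sqrt\lambda/\underline\sigma$. This settles case (i).

In case (ii), fix $x_0>0$. We have $F(2x_0)\le Cx_0$, which handles $x\le x_0$. The coordinates with standard deviation below $cx_0/\sqrt\lambda$ all lie in $[-x_0,x_0]$ with probability $1-o(1)$. For $x>x_0$, Nazarov's inequality for the remaining coordinates therefore gives the bound $C\epsilon_n\lambda/x_0+o(1)$. Letting $n\to\infty$ and then $x_0\to0$ proves (S.5). See Vijaykumar (2026) for density bounds of this kind.

Let $F^*(x)=\mathbb P^*(|S^w|_\infty\le x)$. Apply (S.1), (S.3), (S.5) and Lemma A2 conditionally on $w,w'$, and then use bounded convergence. Uniformly in $x$,
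$$
\begin{aligned}
\mathbb EF^*(x)&=\mathbb P(|S^w|_\infty\le x)=F(x)+o(1),\\
\mathbb E\{F^*(x)^2\}&=\mathbb P\{|(S^w,S^{w'})|_\infty\le x\}=F(x)^2+o(1).
\end{aligned}
$$
Thus $\sup_x\mathbb E\{F^*(x)-F(x)\}^2\to0$. Apply this at the $i/m$-quantiles of $F$, use monotonicity between them, and let $m\to\infty$. We obtain $\sup_x|F^*(x)-F(x)|=o_{\rm p}(1)$.

By Lemma A1 and the assumption on $\Delta_n$, both $T_n^*-|S^w|_\infty$ and $T_n^{\rm G}-|Z|_\infty$ are $o_{\rm p}(\chi_n)$. Markov's inequality and (S.5) now give
$$
\sup_x|\mathbb P^*(T_n^*\le x)-F(x)|=o_{\rm p}(1),\qquad\sup_x|\mathbb P(T_n^{\rm G}\le x)-F(x)|\to0.
$$
This proves the first assertion.

Under $H_0$, Lemma A1 together with (S.1), (S.3) and (S.5) likewise gives $\sup_x|\mathbb P(T_n\le x)-F(x)|\to0$. For each small $\epsilon>0$, the value $\widehat{\rm cv}_\alpha$ lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of $F$ with probability tending to one. The rejection probability is therefore within $\epsilon+o(1)$ of $\alpha$. ∎

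### A.4 Proof of Theorem 2

All curves below are constant in $u$. Repeating a component changes neither the statistics nor the conditions. It therefore suffices to construct examples with $\log p\le C\mu$, where $\mu=\lceil n^{\iota_1}\rceil$ and $0<\iota_1<\min\{\iota,1/4\}$. The errors in Lemma A1 are then $o_{\rm p}(\mu^{-1/2})$.

The test does not reject if $\mathbb P^*(T_n^*>T_n)>\alpha$, and it rejects if $\mathbb P^*(T_n^*\ge T_n)<\alpha$. In particular, the size tends to zero if $\mathbb P(T_n^*>T_n)\to1$, and to one if $\mathbb P(T_n^*<T_n)\to1$.

We use the classical fact that the largest absolute value of $k$ independent standard normal variables is $\mathsf m(k)+O_{\rm p}\{(\log k)^{-1/2}\}$, with deterministic $\mathsf m(k)\sim\sqrt{2\log k}$.

Consider first *sign noise*, which consists of i.i.d. symmetric signs in dimension $P=\lceil e^\nu\rceil$, where $\nu=\lceil n^{\iota_0}\rceil$ and $0<\iota_0<1/5$. Write $S_0$ and $S_0^w$ for its sums. Its lagged products are orthonormal, so these sums have covariance $I$ and conditional covariance $\hat s^2I$. Here $\tau_n=o(\nu^{-1/2})$, so (S.1) and (S.3) give
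$$
|S_0|_\infty=\mathsf m(LP^2)+O_{\rm p}(\nu^{-1/2}),\qquad|S_0^w|_\infty=\hat s\,\mathsf m(LP^2)+O_{\rm p}(\nu^{-1/2}).\tag{S.6}
$$

**Case 1: $\rho>3/5$, so that $\iota^*=(1-\rho)/2$.** Use sign noise with $\iota^*<\iota_0=\iota_1<1/5$. By (S.6),
$$
T_n^*-T_n=(\hat s-1)\,\mathsf m(LP^2)+O_{\rm p}(\nu^{-1/2}).
$$
We have $\hat s^2-1=N^{-1}\sum_t(\xi_t^2-1)+O_{\rm p}(b/n)$. The quadratic form has variance $2N^{-2}{\rm tr}\,\mathbf W^2\asymp b/n$. After diagonalization, Lyapunov's theorem shows that it is asymptotically normal, because $\|\mathbf W\|_{\rm op}^2/{\rm tr}\,\mathbf W^2\to0$.

Since $\nu\sqrt{b/n}\to\infty$, the events $\{T_n^*>T_n\}$ and $\{\hat s>1\}$ differ by an event of probability $o(1)$. The second is independent of the data, and its probability tends to $1/2$. Hence $\mathbb P^*(T_n^*>T_n)\to1/2>\alpha$ in probability.

**Case 2: $2/(5q)<\rho\le3/5$, so that $\iota^*=1/5$.** Choose $1/5<\iota_1<\rho$, and then $\iota_0<1/5$ with $4\iota_1+\iota_0>1$.

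For $j\le\lceil e^{4\mu}\rceil$, let $\{I_{t,j}\}_t$ be independent stationary Markov chains on $\{0,1\}$. At each step a chain keeps its state with probability $1/2$, and is otherwise redrawn from the Bernoulli$(e^{-\mu})$ law. Take sign noise $z_{t,i}$ and further i.i.d. signs $s_{t,j}$, with all three families independent. Define
$$
R_{t,j}=\sqrt\mu\,s_{t,j}I_{t,j},\qquad\varepsilon_{t,(i,j)}=z_{t,i}+R_{t,j}.
$$
Condition C3 holds because $\mathbb E\exp(R_{t,j}^2)\le2$. Given the chains, the vectors $\varepsilon_t$ are independent and centered, with coordinate variances at least one. This gives $H_0$ and C2.

Each chain has maximal correlation $2^{-m}$ at distance $m$. The maximal correlation of independent sequences taken jointly is the supremum of the individual ones (Bradley, 2005, Theorem 5.1), and it dominates $\alpha(m)$. So C1 holds.

We need two properties of the bursts. First, $\mathbb P(I_{t+k,j}=1\mid I_{t,j}=1)\le2^{-k}+e^{-\mu}$, and the sum of these bounds over $k\in[n]$ is at most $3/2$. Expanding the product,
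$$
\mathbb E\prod_{t\le n}(1+I_{t,j}/2)\le1+ne^{-\mu}\sum_{k\ge1}2^{-k}(3/2)^{k-1}\le2.
$$
Since $(3/2)^{13}>e^5$, a union bound gives $\max_j\sum_{t\le n}I_{t,j}\le13\mu$ with probability tending to one. On this event,
$$
|S|_\infty\le|S_0|_\infty+C\mu^2/\sqrt n.\tag{S.7}
$$

Second, fix $\ell\in[L]$, a sign $\pm$, and an interval $J\subset[N]$ of length $\mu$. Consider the event that, for $t\in[N]$, the product $R_{t,j}R_{t+\ell,j}$ equals $\pm\mu$ on $J$ and zero off $J$. It occurs if the chain equals one exactly on $J\cup(J+\ell)$ and $\mu$ independent sign constraints hold. Its probability is thus at least $ce^{-\mu}4^{-\mu}\ge e^{-3\mu}$.

There are at most $2Ln$ such patterns. All of them therefore occur, each for some $j$, with probability at least $1-2Ln\exp(-e^\mu)$. Choose a coordinate attaining $|S_0^w|_\infty$, and a pattern with the same lag whose contribution has the same sign. This gives
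$$
|S^w|_\infty\ge|S_0^w|_\infty+N^{-1/2}\{\mu^2K_n-C\mu^{3/2}|w|_\infty\},\qquad K_n=\max_J\Big|\mu^{-1}\sum_{t\in J}w_t\Big|.\tag{S.8}
$$
Since $\mu\ll b\ll n$, the averages of $w_t$ over any fixed number of intervals $J$, spread evenly over $[N]$, converge jointly to independent standard normal variables. Hence $K_n\to\infty$ in probability.

As $b\nu^2\ll n$, (S.4) and (S.6) give $|S_0^w|_\infty-|S_0|_\infty=O_{\rm p}(\nu^{-1/2})$. This is $o_{\rm p}(\mu^2/\sqrt n)$ because $4\iota_1+\iota_0>1$. By (S.7) and (S.8), $\mathbb P(T_n^*>T_n)\to1$.

**Case 3: $q\rho\le2/5$, so that $\iota^*=q\rho/2$.** This case also contains part (ii). Let $K=200$, $P=\lceil e^\mu\rceil$ and $\theta\in\{0,1\}$. Take independent standard normal variables $g_{t,i},\zeta_{t,j}$ for $i,j\in[P]$, and independent signs $s_t$. Define
$$
Y_{t,(i,j)}=K^{-1/2}\sum_{k=0}^{K-1}g_{t-k,i}+\theta(\zeta_{t,j}-\zeta_{t-1,j}),\qquad\varepsilon_{t,0}=s_t,\qquad\varepsilon_{t+1,(i,j)}=s_tY_{t,(i,j)}.
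$$
Call $\varepsilon_{t,0}\varepsilon_{t+1,(i,j)}=Y_{t,(i,j)}$ the main products. Every other lagged product contains two distinct signs. It is therefore centered and serially uncorrelated, and its variance lies in $[1,27]$. The series has a fixed range of dependence, so $H_0$ and C1–C3 hold.

There are at most $Ce^{4\mu}$ other products, and $2\cdot27\cdot4<15^2$. Since $\tau_n=o(\sqrt\mu)$, (S.1) and (S.3) show that their coordinates in $S$ and $S^w$ have absolute value below $16\sqrt\mu$, with probability tending to one.

For fixed weights $a$, the main coordinates of $S^a$ are $A_i+\theta B_j$, where the $A_i$ and $B_j$ are independent centered normal variables with
$$
{\rm Var}\,A_i=Kc_0(a,a)-\sum_{k=1}^{K-1}(1-k/K)D_k(a),\qquad{\rm Var}\,B_j=D_1(a).\tag{S.9}
$$
Taking $a=(1,\dots,1)$ gives $T_n=m_n+O_{\rm p}(\mu^{-1/2})$, where $m_n=\sqrt K\,\mathsf m(P)\sim20\sqrt\mu$.

Now take $a=w$. The exact order of the kernel gives $\mathbb ED_1(w)\ge cb^{-q}$. A nonnegative quadratic form $Q$ in a centered Gaussian vector satisfies $\mathbb Ee^{-xQ}\le(1+2x\mathbb EQ)^{-1/2}$ for $x>0$, by diagonalization. Hence $\mathbb P(Q\le\epsilon\mathbb EQ)\le C\sqrt\epsilon$ when $\mathbb EQ>0$. It follows that $D_1(w)\ge b^{-q}/\log n$ with probability tending to one.

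For part (i), take $\theta=1$ and $\iota_1>q\rho/2$. With probability tending to one, both $\max_jB_j$ and $-\min_jB_j$ exceed $\{\mu D_1(w)\}^{1/2}$. By (S.4) and (S.9),
$$
T_n^*\ge m_n+(\mu b^{-q}/\log n)^{1/2}-O_{\rm p}\{\sqrt\mu\,(b^{-q}+\sqrt{b/n})+\mu^{-1/2}\}.
$$
The second term dominates the error, because $(1+q)\rho\le4/5$ and $2\iota_1>q\rho$. So $\mathbb P(T_n^*>T_n)\to1$.

For part (ii), take $\theta=0$ and $\iota_1>q\rho$. Since $(1+2q)\rho<3/4$, we have $\sqrt{b/n}\ll b^{-q}/\log n$. Then (S.9) gives
$$
T_n^*\le m_n(1-cb^{-q}/\log n)+O_{\rm p}(\mu^{-1/2}).
$$
As $\mu\gg b^q\log n$, we conclude that $\mathbb P(T_n^*<T_n)\to1$. ∎

### A.5 Proof of Theorem 3

Fix $(\ell,j,k)$. An increment of $X_t(r)$ in $(u,v)$ is a sum of two centered products, each containing an increment of a curve. The proof of (S.2) therefore bounds the standard deviation of the corresponding increment of $Z(r)$ by $C(|u-u'|^\kappa+|v-v'|^\kappa)$.

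Dudley's entropy bound gives $\mathbb E\sup_{u,v}|Z(r)|\le C$. Gaussian concentration and a union bound then give $\mathbb P(T_n^{\rm G}>C+\sigma x)\le Lp^2e^{-x^2/2}$. By Theorem 1,
$$
\widehat{\rm cv}_\alpha\le\sigma\{2\log(Lp^2)\}^{1/2}+O_{\rm p}(1).
$$
At a maximizer of $|\Sigma(r)|$, the uncontaminated sample autocovariance has error $O_{\rm p}(n^{-1/2})$, by (S.2) and because the sample means are $O_{\rm p}(n^{-1/2})$. Thus $T_n\ge\sqrt n\sup_r|\Sigma(r)|-O_{\rm p}(1)$. The result follows from $\sigma^2\ge C_3$ and $Lp\to\infty$. ∎

## B Proof of Proposition 1

We apply Theorem 1(i) with $\hat\varepsilon_t$ as the underlying series, so that $\Delta_n=0$.

Condition on the designs. This shows that $\hat\varepsilon_t$ is centered, inherits weak or fourth-order stationarity, and is white noise under $H_0$. The triangle inequality and D2 give C3 with $\kappa=1$ and some $\gamma$.

Given the curves, a past and a future event of $(\varepsilon_t,\hat\varepsilon_t)$ are independent. Their conditional probabilities are $[0,1]$-valued functions of the past and the future curves respectively. So the pair satisfies C1.

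It remains to check C2. In case (a), consider the part of a lagged product that is bilinear in the errors $\varsigma$. It is uncorrelated over time and with all the other parts. Since $\sum_k\omega_k^2\ge1/M$, its variance is at least $(c/M)^2$. This gives C2.

In case (b), let $E_t(r)$ be the difference between the centered products of $\hat\varepsilon$ and of $\varepsilon$. Hölder's inequality and the sub-Gaussian bounds give $\sup_{t,r}\mathbb EE_t(r)^2\to0$. Applying (S.2) to the pair also bounds the autocovariances of $E_t(r)$ by $Ce^{-c|t-s|}$. Hence ${\rm Var}\{N^{-1/2}\sum_tE_t(r)\}\to0$ uniformly in $r$, and C2 is inherited. ∎

## C Proofs of the results in Section A.2

### C.1 Proof of Lemma A1

By C3 and Kolmogorov's continuity theorem, the $\kappa/2$-Hölder norm of each curve has second moment at most $C(np)^{2\gamma}$. The largest squared norm is therefore $O_{\rm p}\{(np)^{2\gamma+1}\}$. Passing to the grid changes all products by $O_{\rm p}\{(np)^{-2}\}$, and changes $\tilde T_n$ and $\tilde T_n^*$ by $O_{\rm p}(n^{-1})$.

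The same theorem bounds the largest Hölder constant of the $Lp^2$ Gaussian fields by $O_{\rm p}\{(np)^{\gamma+1}\}$. This proves the assertion for $T_n^{\rm G}$.

On the grid, $\max_t|X_t|_\infty=O_{\rm p}(\lambda)$. Consider any deterministic family of $O(n)$ weight sequences bounded by one. Since $\lambda\le n^{1/4}$, Proposition A1 and the Gaussian maximal inequality give
$$
\mathbb E\max_{a,j,u}\Big|\sum_ta_t\varepsilon_{t,j}(u)\Big|\le C\sqrt{n\lambda}.
$$
Thus all means over the ranges $[n]$, $[n-\ell]$ and $\ell+[n-\ell]$ are uniformly $O_{\rm p}(\sqrt{\lambda/n})$.

Under $H_0$, removing the sample means from $\tilde T_n$ therefore costs $O_{\rm p}(\lambda/\sqrt n)$. Deleting at most $L$ summands and changing the normalization to $N^{-1/2}$ costs $O_{\rm p}(L\lambda/\sqrt n)$.

Since $\sum_tw_t=0$, the uncontaminated bootstrap sum equals
$$
S^w(r)-\bar\varepsilon_j(u)N^{-1/2}\sum_tw_t\varepsilon_{t+\ell,k}(v)-\bar\varepsilon_k(v)N^{-1/2}\sum_tw_t\varepsilon_{t,j}(u).
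$$
Apply the maximal inequality conditionally on $w$ to the shifts of $w$. The last two terms are uniformly $O_{\rm p}\{\lambda(\log n/n)^{1/2}\}$. ∎

### C.2 Proof of Lemma A2

We treat the pair; the argument for one copy is the same. Call a difference of two coordinates of $(0,U,-U)$ an *increment* of $U$.

Let $U,V$ be centered Gaussian vectors in $\mathbb R^{2d}$, where $V$ has bounded variances. Suppose that for some $\eta\in[0,1]$ and $\delta\ge0$, the variances of all corresponding increments satisfy
$$
\sigma_U^2\le(1+\eta)\sigma_V^2+\delta^2,\qquad\sigma_V^2\le(1+\eta)\sigma_U^2+\delta^2.
$$
Then
$$
\mathfrak d(U,V)\le C\sqrt\lambda\,(\eta+\delta).\tag{S.10}
$$
Indeed, the Sudakov–Fernique inequality says that, for Gaussian vectors with equal means, larger variances of all pairwise differences give a larger expected maximum (Chatterjee, 2005). Compare $(x,U,-U)$ with $(x,\sqrt{1+\eta}\,V,-\sqrt{1+\eta}\,V)$ plus independent $\mathcal N(0,\delta^2I)$ noise, and then exchange $U$ and $V$.

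(i) Fix an increment. Let $\hat\sigma(a,a')$ be its standard deviation for $(Z^a,Z^{a'})$, and let $\sigma_0$ be that for $(Z,Z')$. By (S.2), $\hat\sigma$ is a seminorm bounded by $Cn^{-1/2}$ times the Euclidean norm. Put $\bar\sigma^2=\mathbb E\hat\sigma^2(\xi,\xi')$. Independence of $\xi$ and $\xi'$, together with C4 and (S.2), gives $|\bar\sigma^2-\sigma_0^2|\le Cb^{-q}$.

As a function of standard normal variables, $\hat\sigma(\xi,\xi')$ has Lipschitz constant at most $C\sqrt{b/n}$. Centering the multipliers changes it by at most $C(|\bar\xi|+|\bar\xi'|)$. Gaussian concentration and a union bound give, uniformly over increments,
$$
|\hat\sigma(w,w')-\bar\sigma|=O_{\rm p}(\delta_1),\qquad\delta_1=\sqrt{b\lambda/n}.
$$
Use $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$ with $\eta=\delta_1^{2/3}$. Then (S.10) applies with $\delta^2=O_{\rm p}(b^{-q}+\delta_1^{4/3})$, which proves (i).

(ii) Now $\Gamma_k={\rm Cov}(X_t,X_{t+k})$ does not depend on $t$, and
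$$
{\rm Cov}(Z^a,Z^{a'})=\sum_kc_k(a,a')\Gamma_k.
$$
Conditioning on $w'$ and using (S.4) with $q\ge1$,
$$
\mathbb E\{c_k(w,w')-c_0(w,w')\}^2\le C(b/n)\,\mathbb ED_k(w')\le Ck^2/n.
$$
Also $\mathbb Ec_0(w,w')^2\le Cb/n$.

Let $\hat R$ be the $2\times2$ Gram matrix of $w,w'$ for the inner product $c_0$. By these bounds, (S.2) and (S.4), the conditional covariance of $(Z^w,Z^{w'})$ is
$$
\hat R\otimes{\rm Cov}\,Z+O_{\rm p}(b^{-q}+n^{-1/2}),
$$
uniformly over entries. Moreover, $\hat R^{1/2}=I_2+O_{\rm p}(\sqrt{b/n})$.

Apply (S.10) with $\eta=0$ and $V=(\hat R^{1/2}\otimes I_d)(Z,Z')$; no bound on the variances is needed when $\eta=0$. Finally, $\mathfrak d\{V,(Z,Z')\}=O_{\rm p}(\sqrt{b\lambda/n})$ by this coupling. ∎

## D Proof of Proposition A1

### D.1 Auxiliary lemmas

In Sections D.1 and D.2 assume $|X_t|_\infty\le1$, and set $X_t=0$ outside $[n]$. Intervals are intervals of integers. Write
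$$
S_t=\sum_{s\le t}X_s,\qquad M_k(I)=\mathbb E\Big(\sum_{t\in I}X_t\Big)^{\otimes k},\qquad M_{k,t}=\mathbb ES_t^{\otimes k}.
$$
Let $\mathcal F_t=\sigma(X_s:s\le t)$ and $\mathcal G_t=\sigma(X_s:s>t)$. Fix an integer $h\asymp\log n$ with $\alpha(h)\le n^{-10}$. We repeatedly use that two variables bounded by one and separated by $m$ time steps have covariance at most $4\alpha(m)$ in absolute value.

**Lemma D1.** *(i) For adjacent intervals $I,J$ and $k=2,3$,*
$$
|M_k(I\cup J)-M_k(I)-M_k(J)|_\infty\le C.
$$
*(ii) For every interval $I\subset[n]$ and every vector $v$ with $|v|_1\le2$,*
$$
|\langle M_3(I),v^{\otimes3}\rangle|\le Ch^2\{\langle M_2(I),v^{\otimes2}\rangle+1\}.
$$

*Proof.* (i) Consider a product of two or three centered coordinates whose times have range $m$. One factor is separated from the rest by at least $m/2$, so the expectation is $O(e^{-cm})$. Only $O(m^2)$ tuples of times with range $m$ meet both $I$ and $J$. Summing over $m$ proves (i).

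(ii) Put $y_I=\sum_{t\in I}\langle v,X_t\rangle$, whose summands are bounded by 2. By (i), its second and third moments are additive over adjacent intervals up to a constant $C_0$.

Split $I$ from the left into $I_1,\dots,I_m$, closing a piece as soon as its variance reaches $C_0+1$. Near additivity gives $m\le\mathbb Ey_I^2+1$. Every initial segment of a piece has bounded variance. Hence every subinterval of a piece has variance at most a constant $V^2$. It suffices to prove $\mathbb E|y_{I_i}|^3\le Ch^2$.

For a subinterval $J=(s,s']$ of a piece, let $y_J^*=\max_{t\in J}|y_{(s,t]}|$. Put $x_0=2h+4V$. Suppose the absolute partial sums first exceed $x_0$ at time $t$, and $|y_{(t+h,s']}|\le2V$. Then $|y_J|>2V$. Summing over $t$ and using Chebyshev's inequality twice,
$$
\tfrac14\ge\tfrac34\,\mathbb P(y_J^*>x_0)-n\alpha(h).
$$
Thus $\mathbb P(y_J^*>x_0)\le1/2$ for all such $J$.

Now decompose according to the first passage above a level $x\ge0$, and again skip $h$ terms. This gives
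$$
\mathbb P(y_J^*>x+2+2h+x_0)\le\tfrac12\,\mathbb P(y_J^*>x)+n\alpha(h).
$$
After $\lceil3\log_2n\rceil$ iterations, $\mathbb P(y_J^*>Ch^2)\le Cn^{-3}$. Since $|y_J|\le2n$, we get $\mathbb E|y_J|^3\le Ch^2V^2+C$. ∎

In the next two lemmas, $n^{-1}\le\beta\le c_0/(\lambda h^2)$ for a small constant $c_0$. The function $g$ is smooth and satisfies
$$
\sup_z|\nabla^kg(z)|_1\le A_k:=(2k\beta)^{k-1},\qquad k\ge1.\tag{S.11}
$$
The first lemma shows that a gap of length $h$ suffices for decoupling, even though $d\,\alpha(h)$ may be very large.

**Lemma D2.** *Let $1\le k\le4$, and let $\Theta$ be a centered, $\mathcal G_{t+h}$-measurable $k$-tensor with $|\Theta|_\infty\le1$. Then $|\mathbb E\langle\nabla^kg(S_t),\Theta\rangle|\le Cn^{-10}$.*

*Proof.* Put $\delta=4n^{-10}$ and $R=\lceil10\log n\rceil$. Choose an integer $m\asymp R\lambda$ with $4d^R\alpha(m)\le\delta$. For small $c_0$ we have $2R\beta m\le1/9$, and so $m^{k-1}A_k\le9^{1-k}$ for $k\le R$.

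Call a tensor *$t$-admissible* if it is $\mathcal G_t$-measurable and each entry $\theta$ satisfies $|\theta|\le1$ and $|\mathbb E(\theta\chi)|\le\delta$ for all $\mathcal F_t$-measurable $\chi$ with $|\chi|\le1$. The tensor in the lemma is $t$-admissible. Let $e_k$ be the supremum of $|\mathbb E\langle\nabla^kg(S_t),\Theta\rangle|$ over all $t\in\mathbb Z$ and all $t$-admissible $k$-tensors.

Let $\Theta$ be $t$-admissible, and put $Y=(S_t-S_{t-m})/m$. Then $\Theta\otimes Y^{\otimes i}$ is $(t-m)$-admissible, because $Y$ is $\mathcal F_t$-measurable and bounded by one.

For $k<R$, expand $\nabla^kg(S_t)$ about $S_{t-m}$. The term of order zero satisfies
$$
|\mathbb E\langle\nabla^kg(S_{t-m}),\Theta\rangle|\le A_k|\mathbb E\Theta|_\infty+4d^kA_k\alpha(m)\le2\delta A_k.
$$
Taylor's formula therefore gives
$$
e_k\le2\delta A_k+\sum_{i=1}^{R-k-1}\frac{m^i}{i!}e_{k+i}+\frac{m^{R-k}}{(R-k)!}A_R.
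$$
Let $u_R=9^{1-R}$, and for $k<R$ let $u_k$ be the maximum of $u_{k+1}$ and $m^{k-1}e_k$. The last display yields $u_k\le2\delta\,9^{1-k}+2u_{k+1}$. Hence $e_k\le u_1\le3\delta+(2/9)^{R-1}\le Cn^{-10}$. ∎

**Lemma D3.** *For $k=2,3$,*
$$
|\mathbb E\nabla^kg(S_t)-\mathbb E\nabla^kg(S_{t-1})|_1\le Ch\beta^{k+1}.\tag{S.12}
$$
*Moreover,*
$$
\mathbb Eg(S_t)-\mathbb Eg(S_{t-1})=\sum_{k=2}^3\frac1{k!}\langle\mathbb E\nabla^kg(S_t),M_{k,t}-M_{k,t-1}\rangle+O(h^3\beta^3).\tag{S.13}
$$

*Proof.* Let $\Theta$ be a $\mathcal G_t$-measurable $k$-tensor with $k\le4$ and $|\Theta|_\infty\le B'$. Replacing $S_t$ by $S_{t-h}$ and applying Lemma D2 gives
$$
|\mathbb E\langle\nabla^kg(S_t),\Theta-\mathbb E\Theta\rangle|\le CB'h\beta^k.\tag{S.14}
$$
For (S.12), pair the difference with a deterministic $\Theta$ satisfying $|\Theta|_\infty\le1$. The result is $\mathbb E\langle\nabla^{k+1}g(S_{t-1}),\Theta\otimes X_t\rangle+O(\beta^{k+1})$, and (S.14) applies.

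For (S.13), put $V=S_{t-1-h}$, $V'=S_{t-1-2h}$ and
$$
Q_k=(S_t-V)^{\otimes k}-(S_{t-1}-V)^{\otimes k},
$$
so that $|Q_k|_\infty\le Ch^{k-1}$ for $k\le3$. Write $g(S_t)-g(S_{t-1})=\int_0^1\langle\nabla g(S_{t-1}+uX_t),X_t\rangle\,du$ and expand $\nabla g$ about $V$. This gives
$$
g(S_t)-g(S_{t-1})=\sum_{k=1}^3\frac1{k!}\langle\nabla^kg(V),Q_k\rangle+O(h^3\beta^3).
$$
The term $k=1$ has expectation $O(n^{-10})$ by Lemma D2. In the term $k=3$, (S.14) allows us to replace $Q_3$ by its mean, at cost $O(h^3\beta^3)$.

For $k=2$, split $Q_2$ into its mean and its centered part. In the second part, expand $\nabla^2g(V)$ about $V'$. Lemma D2 handles the term of order zero and (S.14) handles the term of order one. The result is
$$
\mathbb E\langle\nabla^2g(V),Q_2\rangle=\langle\mathbb E\nabla^2g(V),\mathbb EQ_2\rangle+\langle\mathbb E\nabla^3g(V'),\mathbb E\{Q_2\otimes(V-V')\}\rangle+O(h^3\beta^3).
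$$
By (S.12), all the expected derivatives may be moved to $S_t$ at a further cost $O(h^3\beta^3)$.

It remains to identify the coefficients. Up to permutations of tensor indices,
$$
\begin{aligned}
S_t^{\otimes2}-S_{t-1}^{\otimes2}&=Q_2+2X_t\otimes V,\\
S_t^{\otimes3}-S_{t-1}^{\otimes3}&=Q_3+3Q_2\otimes(V-V')+3Q_2\otimes V'+3X_t\otimes V^{\otimes2}.
\end{aligned}
$$
The tensors $X_t\otimes V$, $Q_2\otimes V'$ and $X_t\otimes V^{\otimes2}$ each contain a centered factor separated from the rest by $h$ steps. Their expectations are $O(n^{-8})$ entrywise. This proves (S.13). ∎

### D.2 Bounded summands

Let $G\sim\mathcal N(0,M_{2,n})$. Lemma D1(i) gives $|M_{2,n}|_\infty\le Cn$, so $\mathbb E|G|_\infty\le C\sqrt{n\lambda}$. We prove
$$
\mathfrak d(S_n,G)\le C(hn^{1/4}\lambda^{3/4}+h^2\lambda^2).\tag{S.15}
$$
This is trivial if $\lambda>\sqrt n$. Otherwise take
$$
\beta=\min\{h^{-1}(\lambda/n)^{1/4},\ c_0/(\lambda h^2)\},
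$$
which is at least $1/n$ for large $n$.

Replace $X_t$ by $(0,X_t,-X_t)$, which changes only constants. It then suffices to compare expectations of $\max_j(z_j+a_j)$, uniformly in $a$. The function
$$
f(z)=\beta^{-1}\log\sum_je^{\beta(z_j+a_j)}
$$
is within $C\lambda/\beta$ of this maximum, and it is 1-Lipschitz for $|\cdot|_\infty$.

Its gradient $\pi$ is a probability vector, and $\partial_l\pi_j=\beta(1_{\{j=l\}}\pi_j-\pi_j\pi_l)$. By induction, $\beta^{1-k}\nabla^kf$ is a signed sum of at most $2^{k-1}(k-1)!$ tensors of $|\cdot|_1$-norm one. So $f$, and every average of its translates, satisfies (S.11). With $\mathbf e_j$ the coordinate vectors, we also have
$$
\nabla^kf=\beta^{k-1}\sum_j\pi_j(\mathbf e_j-\pi)^{\otimes k},\qquad k=2,3.
$$
Lemma D1(ii) therefore gives a constant $C_*$ such that, for every $z$ and $I$,
$$
|\langle\nabla^3f(z),M_3(I)\rangle|\le C_*h^2\beta\langle\nabla^2f(z),M_2(I)\rangle+C_*h^2\beta^2.\tag{S.16}
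$$

Put $\eta_0=C_*h^2\beta/3$, which is at most $1/2$ for large $n$, and let $\eta=\pm\eta_0$. Let $\Omega_t=M_2((t,n])$. Take $G_t\sim\mathcal N\{0,(1+\eta)\Omega_t\}$ independent of the data, and define
$$
H_t^{(k)}=\mathbb E\nabla^kf(S_t+G_t).
$$
Then $H_0^{(0)}=\mathbb Ef(\sqrt{1+\eta}\,G)$ and $H_n^{(0)}=\mathbb Ef(S_n)$. Write $\Delta$ for the backward difference in $t$. By Lemma D1(i), the entries of $\Delta\Omega_t$, $\Delta M_{2,t}$ and $\Delta M_{3,t}$ are bounded.

To pass from $t-1$ to $t$, first apply Lemma D3 with $g=\mathbb Ef(\cdot+G_{t-1})$. Then change $G_{t-1}$ into $G_t$ by the Gaussian interpolation identity
$$
\frac{d}{du}\mathbb E\phi(U_u)=\tfrac12\langle\mathbb E\nabla^2\phi(U_u),A'-A\rangle,\qquad U_u\sim\mathcal N\{0,(1-u)A+uA'\}.
$$
Applied to the derivatives of $f$, this identity shows that $\mathbb E\nabla^kf$ moves by $O(\beta^{k+1})$ in $|\cdot|_1$ along the interpolation. We obtain $|\Delta H_t^{(k)}|_1\le Ch\beta^{k+1}$ for $k=2,3$, and
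$$
\Delta H_t^{(0)}=\tfrac12\langle H_t^{(2)},\Delta(M_{2,t}+\Omega_t)\rangle+\tfrac\eta2\langle H_t^{(2)},\Delta\Omega_t\rangle+\tfrac16\langle H_t^{(3)},\Delta M_{3,t}\rangle+O(h^3\beta^3).\tag{S.17}
$$

By Lemma D1(i), the matrix $M_{2,t}+\Omega_t-M_{2,n}$ has bounded entries. It vanishes at $t=0$ and $t=n$. Summation by parts shows that the first term in (S.17) sums to $O(nh\beta^3)$.

For the next two terms, split $[n]$ into at most $2n\beta$ intervals of length at most $\lceil1/\beta\rceil$. On an interval $I=(s,s']$, replace $H_t^{(k)}$ by $H_s^{(k)}$. This costs $O(\eta_0h\beta^2+h\beta^3)=O(h^3\beta^3)$ per time point. By Lemma D1(i), the sum over $I$ then equals
$$
-\tfrac\eta2\langle H_s^{(2)},M_2(I)\rangle+\tfrac16\langle H_s^{(3)},M_3(I)\rangle+O(h^2\beta^2).
$$
By (S.16), this is at most $Ch^2\beta^2$ when $\eta=\eta_0$, and at least $-Ch^2\beta^2$ when $\eta=-\eta_0$. Summing over the intervals,
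$$
\mathbb Ef(\sqrt{1-\eta_0}\,G)-Cnh^3\beta^3\le\mathbb Ef(S_n)\le\mathbb Ef(\sqrt{1+\eta_0}\,G)+Cnh^3\beta^3.
$$
Both Gaussian expectations are within $\eta_0\mathbb E|G|_\infty$ of $\mathbb Ef(G)$. Hence
$$
\mathfrak d(S_n,G)\le C\{\lambda/\beta+h^2\beta\sqrt{n\lambda}+nh^3\beta^3\},
$$
and the choice of $\beta$ gives (S.15).

### D.3 Removing the boundedness assumption

By scaling, take $B=1$. Let $\phi_x$ clip each coordinate to $[-x,x]$. Then $\|X_{t,j}-\phi_x(X_{t,j})\|_2\le2e^{-x/2}$. Write $X_t=X_t'+X_t''+X_t'''$, where the three terms are the centered versions of
$$
\phi_{4\log n}(X_t),\qquad(\phi_{4\lambda}-\phi_{4\log n})(X_t),\qquad X_t-\phi_{4\lambda}(X_t).
$$
The coordinates of $X_t'''$ have $L^2$-norm at most $2(nd)^{-2}$, so $\mathbb E|\sum_tX_t'''|_\infty\le C$.

For $X_t''$ we use Theorem 2 of Merlevède, Peligrad and Rio (2009). For centered scalar variables $y_t$ with $|y_t|\le M$ and $\alpha(m)\le e^{-c'm}$, it gives
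$$
\mathbb P\Big(\Big|\sum_{t\le n}y_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{nv^2+M^2+xM(\log n)^2}\Big\},
$$
where $v^2=\sup_t\{{\rm Var}\,y_t+2\sum_{s>t}|{\rm Cov}(y_t,y_s)|\}$. Its mixing assumption follows from C1, since $\alpha(m)\le1/4$.

The coordinates of $X_t''$ are bounded by $8\lambda$ and have $L^2$-norm at most $2n^{-2}$, so $nv^2\le C$. A union bound and integration give $\mathbb E|\sum_tX_t''|_\infty\le C\lambda^2(\log n)^2$.

Couple the Gaussian counterparts of $\sum_tX_t$ and $\sum_tX_t'$ so that they have the joint covariance of these two sums. Their difference has coordinate standard deviations at most $2/n$, and so its expected maximum norm is at most $C\sqrt\lambda/n$.

Finally, apply (S.15) to $X_t'/(8\log n)$, add the three errors, and divide by $\sqrt n$. This proves Proposition A1. ∎
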